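# A Note on Sub-Logarithmic Performance in Bandit Problems with Unbounded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a two-armed bandit whose mean rewards are linear in an observed covariate. For bounded covariates, lack of persistent excitation is known to force order $\ln n$ inferior pulls. We ask what remains of this limitation when the covariate is unbounded, for instance a count. If the unexcited arm is superior at an isolated covariate value, the logarithmic barrier disappears, and we determine the optimal inferior sampling rate for every tail. It is of order $\ln\ln n$ for Gaussian tails, equals $\log_2\ln\ln n+O(1)$ for a Poisson covariate, and equals the iterated logarithm $\ln^*n+O(1)$ for polynomial tails. For regular Gaussian and heavier tails the optimal regret is of order $\sqrt{\ln n}$. We find its exact constant and the exact trade-off between the two criteria. For general linear bandits we give a necessary and sufficient condition for sub-logarithmic performance.

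**Keywords:** Two-armed bandit, side information, persistent excitation, inferior sampling rate, unbounded covariates.

## I. Introduction

In the traditional bandit problem, a policy that performs reasonably on every configuration must sample an inferior arm order $\ln n$ times in $n$ stages [Lai and Robbins (1985)]. Side information can reduce this cost. If the better arm depends on an observed covariate, correct decisions may themselves supply all the data that is needed, and the number of errors can stay bounded [Wang, Kulkarni and Poor (2005)].

Goldenshluger and Zeevi (2011) showed that this requires *persistent excitation*: under the oracle rule, the smallest eigenvalue of each arm's design matrix must grow. When it does not, they proved a minimax lower bound of order $\ln n$ on the expected number of inferior pulls. Later work reinforced the dichotomy. For linear bandits with finitely many contexts, Hao, Lattimore and Szepesvári (2020) identified the optimal coefficient of $\ln n$ in the regret, extending Lattimore and Szepesvári (2017). They observed that it vanishes exactly when the features of the optimal arms span the parameter space, and that the regret can then be bounded; see also Papini et al. (2021).

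All of these lower bounds concern bounded covariates. In Theorem 2 of Goldenshluger and Zeevi (2011) the hypothesis $|X_t|\le r$ looks technical, but it excludes such standard discrete covariates as Poisson counts. This paper asks what the absence of excitation costs once that hypothesis is dropped. Unbounded covariates have been studied in nonparametric bandits, where heavy tails make the problem harder [Zhao et al. (2024)]. Here they make it easier.

The mechanism is as follows. An arm that is superior only at $X=0$ has a slope that the oracle rule never learns. An inferior pull at $X=x$ counts as one error, incurs regret of order $x$, and gives information of order $x^2$ about that slope. A good policy needs information of order $\ln t$ at *every* stage $t$, and can buy it only at covariate values that have occurred by then. This leads to a recursion that determines the optimal inferior sampling rate for every tail (Theorem 1). The rate is never bounded, but it can grow arbitrarily slowly.

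For the regret, very large covariates are wasteful, and it is best to let the accumulated information grow geometrically. This gives regret of order $\sqrt{\ln n}$ with explicit optimal constants (Theorem 2). Regret and inferior sampling rate, which are proportional in the traditional problem, can then no longer be optimized together. Theorem 3 identifies the condition that replaces the spanning condition in general linear bandits.

We borrow three tools. The first is the change of measure of Lai and Robbins (1985). The second is the mixture inequality of Robbins (1970). The third is the randomly shifted geometric sequence of online bidding, together with averaging over scales for the matching lower bound; see Chrobak et al. (2006) and references therein.

## II. Formulation and Main Results

### A. Description of the model.

The covariates $X_1,X_2,\dots$ are i.i.d. with distribution $P_X$. At stage $t$ a policy $\pi$ sees $X_t$, selects $\pi_t=i\in\{1,2\}$, and receives

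$$Y_t=\mu_i(X_t)+\varepsilon_t,\qquad \mu_i(x)=\alpha_i+\beta_ix. \tag{1}$$

The $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$, independent of the covariates, and $\sigma$ is known. The configuration $\theta=(\alpha_1,\beta_1,\alpha_2,\beta_2)$ is unknown. Policies may use past observations and independent randomization.

Put $\Delta(x)=|\mu_1(x)-\mu_2(x)|$. A pull is *inferior* if another arm has a strictly larger mean. Let $T_{\inf}(n)$ be the number of inferior pulls up to stage $n$, and let $\ell(n)$ be the sum of $\Delta(X_t)$ over these pulls. The regret is $L_n(\pi,\theta)=\mathbb E_\theta^\pi\,\ell(n)$.

*Definition 1:* Let $T_\gamma(n)$ count the pulls up to stage $n$ that are inferior under every configuration within distance $\gamma$ of the true one. A policy is **uniformly good** if $\mathbb E_\theta^\pi T_\gamma(n)=o(n^\epsilon)$ for all $\theta$ and all $\gamma,\epsilon>0$.

The tolerance $\gamma$ discounts near-ties, which arise when $P_X$ has a continuous part. Any policy whose regret or expected inferior sampling rate is $o(n^\epsilon)$ for all $\theta$ and $\epsilon$ is uniformly good. For integer-valued covariates, the policies of Theorems 1 and 2 satisfy the stronger bound $\mathbb E_\theta^\pi T_{\inf}(n)=O(\ln^7n)$ at every $\theta\in\mathbb R^4$.

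Excitation fails when the oracle selects some arm either never or at a single covariate value. In the first case order $\ln n$ inferior pulls are needed whatever the tails; see Remark 2 after Theorem 3. In the second case, suppose that the lines do not meet on the support and that the support has more than two points. Then the single value is an isolated endpoint of the support, and an affine change of the covariate gives the following setting.

(A) The support of $P_X$ lies in $\{0\}\cup[1,\infty)$ and contains $0$, $1$ and at least one other point.

The configurations of interest form the open set

$$\Theta_0=\{\theta:\ \beta_1\ne\beta_2,\ 0<\tau<1\},\qquad \tau=\frac{\alpha_2-\alpha_1}{\beta_1-\beta_2}.$$

For $\theta\in\Theta_0$ write $\delta=|\beta_1-\beta_2|$, so that $\Delta(x)=\delta|x-\tau|$, and put

$$a_*=2\sigma^2/\Delta(1)^2 .$$

This is the Lai–Robbins constant of the traditional bandit at $x=1$. Throughout, $C$ and $c$ denote positive constants that may depend on $\theta$, $P_X$, the policy and other fixed parameters, but not on time.

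### B. The optimal inferior sampling rate.

The tail of $P_X$ enters through the nondecreasing quantile function

$$q(u)=\sup\{x\ge1:\ \mathbb P(X\ge x\mid X\ge1)\ge e^{-u}\},\qquad u\ge0 .$$

For $a>0$ define

$$u_0=0,\qquad u_{j+1}=u_j+\frac{q(u_j)^2}{a},\qquad N_a(n)=\min\{j:\ u_j\ge\ln n\}. \tag{2}$$

**Theorem 1:** Let Assumption (A) hold.

(i) For every uniformly good policy $\pi$, every $\theta\in\Theta_0$ and every $a<a_*$,
$$\mathbb E_\theta^\pi T_{\inf}(n)\ge N_a(n)-C\qquad\text{for all }n.$$

(ii) There is a uniformly good policy $\hat\pi$ such that, for every $\theta\in\Theta_0$ and every $a>a_*$,
$$\mathbb E_\theta^{\hat\pi} T_{\inf}(n)\le N_a(n)+C\qquad\text{for all }n.$$

*Remarks:*

1) Monotonicity of $q$ shows that $N_a$ is nondecreasing in $a$ and that $N_{ma}\le mN_a$ for integers $m\ge1$. The optimal rate is therefore of order $N_1(n)$, with no regularity condition on the tail. It always diverges, and it is $o(\ln n)$ if and only if $X$ is unbounded.

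2) The policy $\hat\pi$ does not know the tail. It needs only two disjoint compact intervals in $[1,\infty)$ of positive probability.

Let $\ln^*n$ be the number of times the logarithm must be applied to $n$ to reach a value at most one.

**Corollary 1:** Let (A) hold and $\theta\in\Theta_0$. Each rate below is a lower bound on $\mathbb E_\theta^\pi T_{\inf}(n)$ for every uniformly good policy, and is attained by $\hat\pi$.

| Covariate | Optimal inferior sampling rate |
|---|---|
| $q(u)^2=o(u)$, including bounded $X$ | $(1+o(1))\,a_*\int_0^{\ln n}q(u)^{-2}\,du$ |
| $-\ln\mathbb P(X\ge x)\sim\kappa x^2$, $\kappa>0$ | $(1+o(1))\,\ln\ln n\,/\ln(1+1/(\kappa a_*))$ |
| Poisson or geometric | $\log_2\ln\ln n+O(1)$ |
| $-\ln\mathbb P(X\ge x)\asymp\ln x$ | $\ln^*n+O(1)$ |

In the last two rows, the noise level and the separation of the arms affect only the additive constant.

### C. The optimal regret and its relation to the inferior sampling rate.

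For sharp regret constants we assume that the tail is Gaussian or heavier and has no large holes.

(B) $\mathbb EX<\infty$, and there is $\kappa\in[0,\infty)$ such that for every $\epsilon>0$,
$$-x^{-2}\ln\mathbb P\{x\le X\le(1+\epsilon)x\}\to\kappa,\qquad x\to\infty .$$

Poisson, geometric and finite-mean power laws satisfy (B) with $\kappa=0$. Define

$$b_n=\delta\sqrt{a_*\ln n}=\frac{\sigma\sqrt{2\ln n}}{1-\tau},\qquad \Gamma(y)=\frac{2\sqrt{e^y-1}}{y},\qquad \bar y=\ln\Big(1+\frac1{\kappa a_*}\Big),$$

with $\bar y=\infty$ if $\kappa=0$. The function $\Gamma$ decreases up to the positive root $y_*\approx1.594$ of $ye^y=2(e^y-1)$ and increases afterwards. Its minimum is $\Gamma(y_*)\approx2.485$. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2:** Let Assumptions (A) and (B) hold.

(i) For every uniformly good policy $\pi$ and every $\theta\in\Theta_0$,
$$\limsup_n \frac{L_n(\pi,\theta)}{b_n}\ge\Gamma(y_*\wedge\bar y),$$
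and almost surely
$$\limsup_n\frac{\ell(n)}{b_n}\ge\varphi^{5/2},\qquad \liminf_n\frac{\ell(n)}{b_n}\ge1-\tau .$$

(ii) If in addition $\liminf_n\mathbb E_\theta^\pi T_{\inf}(n)/\ln\ln n\le1/y$ for some $y\ge y_*$, then $\limsup_n L_n(\pi,\theta)/b_n\ge\Gamma(y)$.

(iii) For each $y>0$ there is a uniformly good policy $\pi^y$, depending on $P_X$, such that at every $\theta\in\Theta_0$ with $y<\bar y$,
$$\limsup_n\frac{L_n(\pi^y,\theta)}{b_n}\le\Gamma(y),\qquad \mathbb E_\theta^{\pi^y}T_{\inf}(n)\le\frac{\ln\ln n}{y}+C .$$
If $y=2\ln\varphi<\bar y$, then also $\limsup_n\ell(n)/b_n=\varphi^{5/2}$ almost surely.

*Remarks:*

1) The infimum of $\limsup_n L_n/b_n$ over uniformly good policies is thus exactly $\Gamma(y_*\wedge\bar y)$. When $\kappa=0$, one policy attains it on all of $\Theta_0$. The resulting regret, about $2.485\,\sigma\sqrt{2\ln n}/(1-\tau)$, depends on where the lines cross but not on the difference of their slopes.

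2) When $\kappa=0$, the pairs $(1/y,\Gamma(y))$ with $y\ge y_*$ form the efficient frontier between the two criteria. For a Poisson covariate, a regret-optimal policy makes at least $(0.627+o(1))\ln\ln n$ inferior pulls on average. A policy attaining the rate in Corollary 1 has unbounded $L_n/\sqrt{\ln n}$.

### D. Several arms and covariates.

Now let there be finitely many arms, and let $X_t$ take values in any measurable space. Arm $i$ has mean $\theta^TZ_i(x)$, where $\theta\in\mathbb R^d$ and the features $Z_i$ are known. Assume that no $h\ne0$ satisfies $h^TZ_i(X)=0$ a.s. for all $i$. Definition 1 is unchanged. Model (1) corresponds to $Z_1(x)=(1,x,0,0)^T$ and $Z_2(x)=(0,0,1,x)^T$.

Fix $\theta$. Let the loss $\Lambda_i(x)$ be either the indicator that arm $i$ is inferior at $x$, or the amount by which its mean falls short of the best. In the latter case assume $\mathbb E\|Z_i(X)\|<\infty$ for all $i$. Call $\theta$ *stable* if, for almost every $x$, one arm $r(x)$ is optimal throughout a fixed neighborhood of $\theta$.

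**Theorem 3:** If some $h\ne0$ satisfies

$$(h^TZ_i(X))^2\le\Lambda_i(X)\quad\text{a.s. for all }i, \tag{3}$$

then every uniformly good policy has expected total loss at least $c\ln n$ at $\theta$ for large $n$. If there is no such $h$ and $\theta$ is stable, then some uniformly good policy has expected total loss $o(\ln n)$ at $\theta$.

*Remarks:*

1) With finitely many contexts and stable $\theta$, (3) has no nonzero solution exactly when the optimal features span $\mathbb R^d$. This is the condition of Hao et al. (2020) and Papini et al. (2021). For unbounded features, spanning is no longer necessary.

2) In model (1), if an arm is almost surely inferior, a unit shift of its intercept satisfies (3) for the indicator loss.

3) The policy in the second assertion is tailored to $\theta$. We do not determine exact rates in this generality.

## III. Proofs

### A. The key lemmas.

The first lemma, stated in the setting of Section II-D, says that information about an alternative invisible to the oracle must be available at all times.

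**Lemma 1:** Let $r$ be an oracle rule for $\theta$. Suppose that $h^TZ_{r(X)}(X)=0$ a.s., and that $r(X)$ is inferior under $\theta'=\theta+h$ with positive probability. Put
$$W_t=\frac1{2\sigma^2}\sum_{s\le t}\big(h^TZ_{\pi_s}(X_s)\big)^2 .$$
If $\pi$ is uniformly good and $0<\rho<1$, then $\mathbb P_\theta^\pi(W_t<\rho\ln t)\le Ct^{-c}$.

*Proof of Lemma 1:* Choose $\gamma>0$ and a set $D$ with $p=P_X(D)>0$ on which $h^TZ_{r(x)}(x)=0$, all features have norm at most $1/\gamma$, and $r(x)$ trails the best arm by at least $2\gamma$ under $\theta'$. If $x\in D$ and $|h^TZ_i(x)|\le\gamma$, then
$$\theta'^TZ_i(x)\le\theta^TZ_{r(x)}(x)+\gamma=\theta'^TZ_{r(x)}(x)+\gamma .$$
Arm $i$ therefore trails by at least $\gamma$ under $\theta'$, and remains inferior within distance $\gamma^2/3$ of $\theta'$.

On the event $G=\{W_t<\rho\ln t\}$, at most $C\ln t$ pulls have $|h^TZ|>\gamma$. So under $\theta'$, on $G$, either fewer than $pt/2$ covariates fell in $D$, or $T_{\gamma^2/3}(t)\ge pt/2-C\ln t$. The Hoeffding and Markov inequalities give $\mathbb P_{\theta'}^\pi(G)\le t^{-1+o(1)}$.

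Under $\theta$, the likelihood ratio of $\theta'$ to $\theta$ is $\exp(M_t-W_t)$, where $M_t=\sigma^{-2}\sum_{s\le t}h^TZ_{\pi_s}(X_s)\varepsilon_s$. For $\lambda>0$ the variable $\exp(-\lambda M_t-\lambda^2W_t)$ has mean one. Splitting $G$ according to whether $M_t<-2\lambda\ln t$ gives
$$\mathbb P_\theta^\pi(G)\le t^{-\lambda^2}+t^{\rho+2\lambda}\,\mathbb P_{\theta'}^\pi(G).$$
Take $2\lambda<1-\rho$. ∎

Return to model (1). When $\theta\in\Theta_0$ we assume, by symmetry, that arm 1 is superior at $0$. Let $t_1<t_2<\cdots$ be the stages at which arm 1 is pulled with $X\ge1$; all these pulls are inferior. Put
$$\xi_j=X_{t_j},\qquad U_j=\xi_1^2+\dots+\xi_j^2,\qquad V_t=\sum_{j:\,t_j\le t}\xi_j^2 .$$

Since $1$ is in the support, Lemma 1 applies to $h=(0,s,0,0)$ for any $s>\Delta(1)$, and then $W_t=s^2V_t/(2\sigma^2)$. Hence $\mathbb P_\theta^\pi(V_t<a\ln t)\le Ct^{-c}$ for each $a<a_*$. Apply this at $t=2^k$ with a slightly larger constant. The last exceptional $k$ has an exponential tail, and $V_t$ is nondecreasing. So for every uniformly good policy and every $a<a_*$ there is a random $\zeta\ge3$ with

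$$\mathbb E\ln\zeta<\infty,\qquad V_{t-1}\ge a\ln t\quad\text{for all }t\ge\zeta . \tag{4}$$

The upper bounds in Theorems 1 and 2 use one scheme. Fix cells $I_0=\{0\}$, $I_1$ and $I_2$, the last two being disjoint compact intervals in $[1,\infty)$ of positive probability. Given observations of an arm in $I_1$ and $I_2$, its *fitted line* is the line through the two centroids. A *rule* maps covariates to arms. Let $r_i$ be the rule that selects arm $i$ at $0$ and the other arm on $[1,\infty)$. Put
$$w_u(V)=\frac\sigma V\sqrt{(V+1)\big(2u+\ln(V+1)\big)},$$
which decreases in $V$ when $u\ge1/2$.

The scheme keeps a current rule $r$, initially $r_1$. Epoch $k=1,2,\dots$ has three steps.

*Step 1 (performed only if $r=r_i$ for some $i$).* Follow $r$ until each cell has received $k^6$ new observations. From the first $k^6$ in each cell, compute the average reward $\hat\alpha$ at $0$ and the fitted line $\hat\mu$ of the other arm. Let $V=\sum X^2$ and $\hat\beta=V^{-1}\sum X(Y-\hat\alpha)$, where the sums run over all *probes* of arm $i$ made in this and earlier epochs. The rule is *confirmed* if $V>0$ and

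$$\hat\alpha-\hat\mu(0)\ge1/k,\qquad \hat\mu(1)-\hat\alpha-\hat\beta\ge w_k(V)+1/k. \tag{5}$$

Probes are made as follows. While the rule is unconfirmed and $V<k^2$, follow $r$ until the covariate falls in a *probing set* $B\subset[1,\infty)$. At that stage pull arm $i$, and update $V$ and $\hat\beta$.

*Step 2 (performed unless the rule was confirmed).* Pull each arm in turn until it has $k^6$ new observations in both $I_1$ and $I_2$, and fit its line from the first $k^6$ in each. Let the new $r(x)$ be the arm whose fitted line is higher at $\min(x,k)$.

*Step 3.* Follow $r$ for $\lceil e^k\rceil$ stages.

Epoch $k$ contains at most $k^2$ probes, and only epochs with $k\le1+\ln n$ can start by stage $n$. The probing sets may depend on the past. Call them *admissible* if the expected waiting time for probes in epoch $k$, given the history at the start of the preceding Step 3, is at most $Ck^2e^k$. This holds in particular if always $P_X(B)\ge ce^{-k}$.

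**Lemma 2:** Let the probing sets be admissible.

(a) For every $\theta\in\mathbb R^4$ and $\gamma>0$, the expected number of inferior pulls with $\Delta(X_t)\ge\gamma$ up to stage $n$ is $O(\ln^7n)$. In particular, the policy is uniformly good.

(b) Let $\theta\in\Theta_0$ and $a>a_*$. Call a probe of arm 1 in epoch $k$ *routine* if it is made while $V<ak$. The expected total number of all other inferior pulls is finite.

If $\mathbb EX<\infty$ and $B\subset[1,Ck]$ in epoch $k$, both bounds also hold for the regret of the pulls concerned.

*Proof of Lemma 2:* Let $\mathcal D_k$ be the event that all cell averages of the noise used in epoch $k$ are at most $k^{-2}$ in absolute value. Given the history at the start of its step, each average is $N(0,\sigma^2k^{-6})$. Hence $\mathbb P(\mathcal D_k^c)\le Ce^{-ck^2}$. On $\mathcal D_k$, the estimate $\hat\alpha$ and the coefficients of all fitted lines have errors at most $Ck^{-2}$.

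Let $M=\sum X\varepsilon$, summed over the probes of one arm. Integrating the martingale $\exp(\lambda M/\sigma-\lambda^2V/2)$ against the standard normal density in $\lambda$ gives the mean-one martingale
$$(V+1)^{-1/2}\exp\Big\{\frac{M^2}{2\sigma^2(V+1)}\Big\}.$$
Let $\mathcal E_u$ be the event that $|M|\le Vw_u(V)$ after every probe of either arm. The maximal inequality gives $\mathbb P(\mathcal E_u^c)\le2e^{-u}$. Since probes have $X\ge1$,

$$|\hat\beta-\beta_i|\le w_u(V)+k^{-2}\qquad\text{on }\mathcal D_k\cap\mathcal E_u. \tag{6}$$

(a) We may assume that the two lines are distinct. Call a rule *accurate* if it selects the superior arm wherever $\Delta\ge\gamma$. We claim that for large $k$, on $\mathcal D_k\cap\mathcal E_k$, the rule used in Step 3 is accurate.

If $r_i$ was confirmed, (5) and (6) show that arm $i$ is superior at $0$ and inferior at $1$. By linearity, $r_i$ is then the oracle rule. If Step 2 was performed, the fitted difference has error at most $C/k$ on $[0,k]$. Moreover, for large $k$ the true difference has constant sign and is bounded away from zero on $[k,\infty)$. This proves the claim.

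The rule is therefore inaccurate with probability at most $Ce^{-k}$. Epoch $k$ has at most $k^2$ probes and, on average, at most $Ck^6$ stages in Step 2. By admissibility, it has on average at most $Ck^2$ stages under an inaccurate rule. Summing over $k\le1+\ln n$ gives the bound. Uniform goodness follows because every pull counted by $T_\gamma$ has $\Delta(X_t)\ge\gamma$.

(b) For large $k$, on $\mathcal D_k$, the rule $r_2$ fails the first test in (5), and Step 2 returns $r_1$. Thus Step 3 uses a rule other than $r_1$ with probability at most $Ce^{-ck^2}$. By admissibility, the expected total number of stages spent under such rules is finite.

Since $a>a_*$, we can choose $\rho>0$ so that
$$\lim_{k\to\infty}\big[w_k(ak)+w_{\rho k}(ak)\big]=(1+\sqrt\rho)\,\sigma\sqrt{2/a}<\Delta(1).$$
Suppose that $k$ is large, epoch $k$ starts with $r_1$, and $\mathcal D_k\cap\mathcal E_{\rho k}$ occurs. The first test in (5) is then passed, and by (6),
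$$\hat\mu(1)-\hat\alpha-\hat\beta\ge\Delta(1)-w_{\rho k}(V)-Ck^{-2}.$$
So the rule is confirmed whenever $V\ge ak$. All probes in such an epoch are routine, and Step 2 is skipped. The remaining cases have probability at most $Ce^{-\rho k}$. The expected numbers of non-routine probes and of Step 2 stages in epoch $k$ are therefore at most $Ck^6e^{-\rho k}$, which is summable.

For the last assertion, a probe in epoch $k$ costs at most $Ck$. Whether a stage belongs to Step 2, or is spent under a wrong rule, is decided before its covariate is drawn. Each such stage therefore costs at most $\mathbb E\Delta(X)$ on average. ∎

### B. Proof of Theorem 1

*Lower bound.* Fix $a<a'<a_*$. Since $\mathbb P(X>q(u))\le e^{-u}$,
$$\mathbb P\Big\{\max_{s\le2^{k+1}}X_s>q\big((a'/a)\,k\ln2\big)\Big\}\le2^{k+1-ka'/a}.$$
Combining this with (4), we find $\zeta$ with $\mathbb E\ln\zeta<\infty$ such that for all $t\ge\zeta$,
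$$V_{t-1}\ge a'\ln t,\qquad \max_{s\le t}X_s\le q\big((a'/a)\ln t\big).$$

Put $j_0=\lceil a'\ln\zeta\rceil$. As $q\ge1$, the sequence (2) satisfies $u_{j_0}\ge(a'/a)\ln\zeta$. Considering the cases $t_j\ge\zeta$ and $t_j<\zeta$ separately gives
$$\xi_j\le q\big(\max\{U_{j-1}/a,\ u_{j_0}\}\big).$$
By induction, $U_j\le a\,u_{j+j_0}$ for all $j$.

Let $J$ be the number of $t_j\le n$. If $n\ge\zeta$, then $a\,u_{J+j_0}\ge V_n\ge a\ln n$. If $n<\zeta$, then already $u_{j_0}\ge\ln n$. In both cases
$$T_{\inf}(n)\ge J\ge N_a(n)-j_0 .$$
Since $\mathbb Ej_0<\infty$, part (i) follows.

*Upper bound.* In epoch 1 take $B=I_1$. In epoch $k\ge2$, let $Q_k$ be the second largest of the $m=\lceil e^{k-1}\rceil$ covariates seen in the preceding Step 3, and take $B=[Q_k\vee1,\infty)$. This defines $\hat\pi$.

By the quantile transform, $P_X([Q_k,\infty))$ stochastically dominates the second smallest of $m$ uniform variables, whose reciprocal has mean $m$. Also, $Q_k$ is independent of the history before that Step 3. Hence the probing sets are admissible.

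Fix $a_*<a'<a$ and apply Lemma 2(b) with $a'$. Each covariate is at least $q(a'k/a)$ with probability at least $ce^{-a'k/a}$. Therefore
$$\mathbb P\{Q_k<q(a'k/a)\}\le C\exp\{-ce^{(1-a'/a)k}\},$$
and the epochs in which this happens contain finitely many probes in expectation.

Every other routine probe has $X\ge q(a'k/a)\ge q(V/a)$. By induction, $V\ge a\,u_j$ after $j$ such probes. For large $n$, a routine probe up to stage $n$ requires $V<a'(1+\ln n)\le a\ln n$. So there are at most $N_a(n)$ of them, which proves (ii). ∎

*Proof of Corollary 1:* In each case we evaluate $N_a(n)$ and, in the first two, let $a\to a_*$.

By (2),
$$1\ \ge\ a\int_{u_j}^{u_{j+1}}\frac{du}{q(u)^2}\ \ge\ \frac{q(u_j)^2}{q(u_{j+1})^2}\ \ge\ 1-2\ln\frac{q(u_{j+1})}{q(u_j)} .$$
Summation gives $0\le N_a(n)-a\int_0^{\ln n}q^{-2}\le1+2\ln q(\ln n)$. If $q(u)^2=o(u)$, this error is $O(\ln\ln n)$, while the integral grows faster than $\ln\ln n$.

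For Gaussian tails $q(u)^2\sim u/\kappa$, so $u_{j+1}/u_j\to1+1/(\kappa a)$.

For the geometric and Poisson laws, $q(u)$ is of order $u$ and $u/\ln u$, respectively. Then $u_{j+1}\ge u_j^{3/2}$ eventually, and
$$\ln u_{j+1}=2\ln u_j\,\big[1+O(\ln\ln u_j/\ln u_j)\big].$$
The error terms are summable, so $\ln u_j\asymp2^j$.

In the last case $e^{cu}\le q(u)\le e^{Cu}$ for large $u$. For large $j$ this gives $cu_{j+1}\ge\exp(cu_j)$ and $3Cu_{j+1}\le\exp(3Cu_j)$. Hence $N_a(n)=\ln^*n+O(1)$. ∎

### C. Proof of Theorem 2

For a uniformly good policy and any $a<a_*$, (4) gives, almost surely, $U_j\to\infty$ and

$$U_{j-1}\ge a\ln t_j\ \text{ for large }j,\qquad \ell(n)\ge\delta\sum_{j:\,t_j\le n}(\xi_j-\tau). \tag{7}$$

Since $\xi_j-\tau\ge(1-\tau)\xi_j$, we have $\ell(n)\ge\delta(1-\tau)\sqrt{V_n}$. With (4), this proves the bound on the lower limit in (i).

For $j\ge2$ put
$$z_j=\frac{\xi_j}{\sqrt{U_{j-1}}},\qquad y_j=\ln\frac{U_j}{U_{j-1}}=\ln(1+z_j^2).$$
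With $f(y)=2\sqrt{e^y-1}$, we have $2z_j=f(y_j)$. If $\kappa>0$, summing (B) over dyadic intervals gives $\mathbb P(X\ge x)=\exp\{-(\kappa+o(1))x^2\}$. The Borel–Cantelli lemma then yields $\limsup_tX_t^2/\ln t\le1/\kappa$. By (7), $\limsup_jy_j\le\bar y$ almost surely.

*Step 1: lower bounds in expectation.* Let $\lambda,\nu\ge0$ be such that, almost surely, $f(y_j)\ge\lambda y_j-\nu$ for all large $j$. Write $R=\limsup_nL_n/b_n$, which we may assume finite. We claim that

$$R+\nu\liminf_n\frac{\mathbb E_\theta^\pi T_{\inf}(n)}{\ln\ln n}\ge\lambda, \tag{8}$$

where the second term is omitted if $\nu=0$.

Fix $\epsilon\in(0,1)$. For large $j$,

$$\frac{2(\xi_j-\tau)}{\sqrt{U_{j-1}}}\ge(1-\epsilon)(\lambda y_j-\nu). \tag{9}$$

Indeed, if $\xi_j\ge1/\epsilon$, the left side is at least $(1-\epsilon)f(y_j)$. Otherwise it is at least $2(1-\tau)U_{j-1}^{-1/2}$, whereas $y_j\le\epsilon^{-2}U_{j-1}^{-1}$.

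Now average the regret over scales by setting
$$G_n=\int_1^{\ln n}\ell(\lfloor e^u\rfloor)\,u^{-3/2}\,du+\frac{2\,\ell(n)}{\sqrt{\ln n}} .$$
An inferior pull at a stage $t\in[3,n]$ contributes exactly $2\Delta(X_t)/\sqrt{\ln t}$ to $G_n$. The $y_j$ with $t_j\le n$ sum to $\ln V_n-O(1)\ge\ln\ln n-O(1)$. So (7) and (9) give, almost surely,
$$\frac{G_n}{(1-\epsilon)\,\delta\sqrt a}+\nu\,T_{\inf}(n)\ge\lambda\ln\ln n-O(1).$$
On the other hand, $\limsup_n\mathbb EG_n/\ln\ln n\le R\,\delta\sqrt{a_*}$. Apply Fatou's lemma, and let $\epsilon\to0$ and $a\to a_*$. This proves (8).

Taking $\nu=0$ and any $\lambda<\Gamma(y_*\wedge\bar y)$ gives the first assertion of (i).

For (ii), use the tangent to $f$ at $y\ge y_*$, that is, $\lambda=f'(y)$ and $\nu=yf'(y)-f(y)\ge0$. The function $f$ is convex on $[\ln2,\infty)$, so the tangent lies below it there. On $[0,\ln2]$ the function $f$ is concave, and the tangent lies below it at both endpoints, hence throughout. Now (8) gives $R\ge\lambda-\nu/y=\Gamma(y)$.

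*Step 2: the almost sure lower bound.* Consider a path on which (7) holds for all $a<a_*$, and suppose that $\limsup_n\ell(n)/b_n<\varphi^{5/2}$. Then there are $\epsilon\in(0,1)$ and $1<H<\varphi^{5/2}$ such that for large $j$,
$$S_j:=\frac1{1-\epsilon}\sum_{i\le j}(\xi_i-\tau)\le H\sqrt{U_{j-1}} .$$
Put $p_j=S_j/\sqrt{U_j}$, which lies in $[1-\tau,H]$ for large $j$. Write $p=p_{j-1}$, $z=z_j$ and $\eta=(S_j-S_{j-1})/\sqrt{U_{j-1}}$. Then $(1-\tau)z\le\eta\le H-p$, so $z$ is bounded, and
$$p_j^2-p_{j-1}^2=\frac{2p\eta+\eta^2-p^2z^2}{1+z^2}.$$
We show that the numerator is at least a fixed positive multiple of $z$.

If $\xi_j<1/\epsilon$, the numerator is at least $z[2(1-\tau)^2-H^2z]$. This suffices, since $z\to0$ along such $j$.

If $\xi_j\ge1/\epsilon$, then $z\le\eta\le H-p$, and the numerator is at least $z[2p-(p^2-1)z]$. For $p\le1$ the bracket is at least $2(1-\tau)$. For $1\le p\le H$ it is at least $p^3+p-H(p^2-1)$. This is bounded away from zero on $[1,H]$, because
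$$\min_{p>1}\frac{p^3+p}{p^2-1}=\varphi^{5/2}>H,$$
the minimum being attained at $p^2=2+\sqrt5$.

Since $p_j$ is bounded, it follows that $\sum_jz_j<\infty$. Then $U_j=U_1\prod_{i=2}^j(1+z_i^2)$ is bounded, which is a contradiction.

*Step 3: the policy $\pi^y$.* By (B), we can choose $\epsilon(x)\in(0,1]$ tending to zero so slowly that the sets $B_x=[x,(1+\epsilon(x))x]$ satisfy $-x^{-2}\ln P_X(B_x)\to\kappa$.

Draw $\omega$ uniformly from $[0,1]$, once. Call the numbers $e^{y(m+\omega)}$, $m\in\mathbb Z$, *levels*, and let $g(v)$ be the smallest level exceeding $v$. When a probe is required and $V>0$, put
$$x=\sqrt{(1-e^{-y})\,g(V)} .$$
Use $B=B_x$ if $x\ge1$ and $P_X(B_x)\ge e^{-k}$. In all other cases use $B=I_1$. These sets are admissible. Since $x^2\le(e^y-1)V$ and $V<k^2$, they lie in $[1,Ck]$. Hence all of Lemma 2 applies, and it remains to bound the routine probes.

Let $y<\bar y$, and take $a>a_*$ with $\kappa(e^y-1)a<1$. A routine probe has $x^2\le(e^y-1)ak$. It therefore uses $B_x$ once $V$ exceeds a deterministic constant, and it then raises $V$ to at least $g(V)$. So, apart from a bounded number of probes of bounded size, each level serves as $g(V)$ for at most one routine probe.

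Up to stage $n$, only levels not exceeding $g(v_n)$ occur, where $v_n=a(1+\ln n)$. This gives at most $y^{-1}\ln\ln n+C$ routine probes. Summing a geometric series, their regret is at most

$$(1+o(1))\,\delta\,\frac{\sqrt{(1-e^{-y})\,g(v_n)}}{1-e^{-y/2}}, \tag{10}$$

with a deterministic $o(1)$.

The variable $y^{-1}\ln(g(v_n)/v_n)$ is uniform on $(0,1]$, so $\mathbb E\sqrt{g(v_n)}=2y^{-1}(e^{y/2}-1)\sqrt{v_n}$. The mean of (10) is therefore $(1+o(1))\,\Gamma(y)\,\delta\sqrt{v_n}$. For $y=2\ln\varphi$, the inequality $g(v_n)\le\varphi^2v_n$ bounds (10) by $(1+o(1))\,\varphi^{5/2}\delta\sqrt{v_n}$. Letting $a\to a_*$ proves (iii). ∎

### D. Proof of Theorem 3

Suppose that $h\ne0$ satisfies (3). Then $h$ is orthogonal to the optimal features, while $h^TZ_i(X)\ne0$ with positive probability for some $i$. So $sh$ satisfies the hypotheses of Lemma 1 for a large $s$ of suitable sign. By (3), the total loss up to stage $n$ is at least $2\sigma^2W_n/s^2$. Lemma 1 gives the first assertion.

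Now suppose that no such $h$ exists and that $\theta$ is stable, with oracle rule $r$.

*Step 1: inexpensive designs.* Let $\mathcal S\subset\mathbb R^{d+1}$ be the union over $i$ of the supports of $(Z_i(X),\Lambda_i(X))$. Fix an integer $m\ge1$, and consider the convex set of finite sums
$$\Big\{\sum_jw_jz_jz_j^T:\ (z_j,l_j)\in\mathcal S,\ w_j\ge0,\ \sum_jw_jl_j<1\Big\}.$$
This set meets the open convex set $\{M\succ m^2I\}$. Otherwise, separation would give a nonzero positive semidefinite $Q$ with $z^TQz\le m^2\,\mathrm{tr}(Q)\,l$ for all $(z,l)\in\mathcal S$. A multiple of a top eigenvector of $Q$ would then satisfy (3).

Take rational weights and clear denominators. We obtain a finite list of points of $\mathcal S$, with repetitions, and a positive integer $H_m$ such that
$$\sum zz^T\succ m^2H_mI,\qquad \sum l<H_m .$$
Both inequalities persist when each point is moved within a small neighborhood.

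A *block of order $m$* goes through the list. For each entry it follows $r$ until the pair $(Z_i(X_t),\Lambda_i(X_t))$ of the corresponding arm falls in the neighborhood, and then pulls that arm. The block has finite mean duration $D_m$, and its loss under $\theta$ is less than $H_m$. Its designated pulls have a design matrix exceeding $m^2H_mI$.

*Step 2: the policy.* The policy repeatedly runs a block, of order $m$ say, followed by $mH_m$ epochs. Epoch $k$ lasts $\lceil e^k\rceil$ stages. During it, the policy is greedy with respect to the least squares estimate from the designated pulls of all earlier blocks. After $k$ completed epochs, the order of the next block is the largest $m$ with $m(H_m+D_m)\le k$, or $1$ if there is none.

The orders tend to infinity. Consequently the blocks preceding epoch $k$ have total loss $o(k)$ under $\theta$ and total mean duration $O(k^2)$. Their design matrix is at least $k\omega_kI$ for a deterministic sequence $\omega_k\to\infty$.

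The design is independent of the noise, so the estimation error is conditionally Gaussian with covariance at most $\sigma^2(k\omega_k)^{-1}I$. Under every configuration and for every $\gamma>0$, the error in epoch $k$ therefore exceeds $\gamma$ with probability at most $e^{-2k}$ for large $k$.

When the error is at most $\gamma$, no greedy pull is counted by $T_\gamma$. Hence $\mathbb ET_\gamma(n)=O(\ln^2n)$, and the policy is uniformly good. At $\theta$, stability implies that for small $\gamma$ such a greedy pull has the same feature vector as $r(X_t)$, and so incurs no loss. The epochs thus contribute a finite expected loss in total, and the blocks contribute $o(\ln n)$. ∎
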